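# One Optimal Trajectory Can Make a Data-Based Policy Arbitrarily Suboptimal and Exponentially Costly to Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential lower bound for a data-based control policy is presented. The policy, due to Rosolia, Zhang and Borrelli, interpolates the costs of stored trajectories with a linear program and applies the same convex combination of the stored inputs. We study its global version, with stored trajectories that reach the origin in finite time. For every factor $\Gamma\ge1$ and every dimension $n=2m+1\ge13$, we construct a linear quadratic problem with two inputs, box constraints and diagonal weights between $1$ and $O(\Gamma^2n^6)$, together with $2^m$ test initial states. A data set of $O(n^3)$ samples, in which cost is wasted on purpose, makes the policy exactly optimal on a safe set containing all test states. Once one particular closed-loop trajectory of this optimal policy is stored, the policy is within a factor $\Gamma$ of optimal at no more than $N$ test states, where $N$ is the total number of samples. This holds whatever else is stored. For this problem, the same bound applies to every data set made of optimal trajectories, and it is tight up to a factor of order $n$.

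## I. Introduction

When a control task is repeated, earlier executions can be turned into a controller. In Learning Model Predictive Control, the stored states and their costs define a terminal set and a terminal cost [2], [3]. Rosolia, Zhang and Borrelli [1] showed that, for linear systems with convex costs and constraints, the prediction model can be dropped. A linear program interpolates the stored costs, and its multipliers are used to average the stored inputs. The resulting policy is safe and stabilizing, and its cost is bounded by the value $Q$ of the linear program. Related interpolation laws appear in vertex control [4], approximate explicit predictive control [5] and polyhedral Lyapunov design [6].

The bound $Q$ can only decrease when data are added, but the effect on the realized cost is less clear. In the experiment of [1, Section V-A], storing the policy's own trajectories left the realized cost unchanged, while storing a second optimal trajectory reduced it. One might therefore hope to strengthen the guarantees of [1] in three ways:

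- The policy's own trajectories should do little harm.
- Optimal trajectories should be the most useful data.
- A good policy should admit an accurate bound $Q$ without much additional data.

It is known that approximate policy iteration need not improve monotonically [7], and that more samples can increase the risk of a learning algorithm [8]. Noisy demonstrations can be more useful than expert ones in offline reinforcement learning [9]. In continuous imitation learning, expert data can lead to exponentially compounding errors [10], which noise injection can prevent [11]. In [9]–[11] the data are sampled, and the difficulty is that the expert does not visit enough states. For nearest-neighbor policies with a cost certificate, [12] and [13] give sufficient sample sizes for expert and non-expert data in terms of covering numbers. We are not aware of earlier results that limit the policy of [1] when further data may be designed freely, with full knowledge of the model.

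In this work we show that all three strengthenings fail, by an exponential margin, on one family of Constrained Linear Quadratic Regulator (CLQR) problems. Given a factor $\Gamma$, the problem has $n=2m+1$ states and weights polynomial in $n$ and $\Gamma$. A data set of $O(n^3)$ samples makes the policy exactly optimal on its safe set. We then store one of its closed-loop trajectories. As long as this trajectory is kept, $2^m$ samples are necessary to come within a factor $\Gamma$ of the optimal cost on the original safe set. The same number is necessary if all stored trajectories are optimal, or if both the policy and the bound $Q$ must be accurate within a factor $\Gamma$. These results concern the cost of the global policy of [1]. Safety and stability are unaffected.

The lower bound comes from the property that gives stability: the closed loop never leaves a sublevel set of $Q$. In our construction, one optimal trajectory lowers $Q$ at exponentially many initial states at once. Good trajectories from these states pass near distinct vertices of a cube, and the new sublevel set reaches a vertex only if a sample is stored near it. The final count is the standard one for polytopes that approximate a cube. The small data set uses the idea of a convex lifting [14], that is, a convex piecewise affine function whose pieces encode the regions of a control law. We realize such a function as the cost-to-go of feasible trajectories by wasting a prescribed cost at their end.

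Section II recalls the policy. Section III constructs the control problem and the data set, and Section IV proves their properties. Section V gives two examples. The Appendix treats random initial states in the absence of state constraints.

## II. Problem Formulation

Let the system and its constraints be
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U, \tag{1}$$
where $\mathcal X$ and $\mathcal U$ are convex. The stage cost $h$ is convex and nonnegative, with $h(0,0)=0$. The optimal infinite-horizon cost from $x$ is $J^*(x)$. We write $x(i)$ for the $i$th component of $x$, $e_i$ for the $i$th unit vector, and $\xi_+=\max\{\xi,0\}$.

**Assumption 1.** A data set $\mathcal D$ consists of $M\ge1$ finite trajectories $(x_k^j,u_k^j)$, $k=0,\dots,T_j$, which satisfy (1) and end with $x^j_{T_j}=0$ and $u^j_{T_j}=0$.

A *sample* is a stored state, the input applied there, and the realized cost-to-go $\sum_{i=k}^{T_j}h(x_i^j,u_i^j)$. We number the samples of all trajectories as $(x^l,u^l,J^l)$, $l=1,\dots,N$. The convex safe set $\mathcal{CS}$ is the convex hull of the stored states. On this set, the $Q$-function is
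$$Q(x)=\min_{\lambda\ge0}\Big\{\sum_l\lambda_lJ^l\;:\;\sum_l\lambda_l=1,\ \ \sum_l\lambda_lx^l=x\Big\}. \tag{2}$$
The data-based policy of [1] takes an optimizer $\lambda^*$ of (2) at $x_t$ and applies
$$u_t=\sum_l\lambda_l^*u^l. \tag{3}$$
We denote its closed-loop cost from $x$ by $J(x)$, and set $J=Q=+\infty$ outside $\mathcal{CS}$. The policy is *$\Gamma$-optimal at $x$* if $J(x)\le\Gamma J^*(x)$. All our statements hold for every choice of optimizers in (2).

We recall the argument behind [1, Propositions 1–3]. Each point $Ax^l+Bu^l$ is stored with cost-to-go $J^l-h(x^l,u^l)$, where a terminal sample is its own successor. Moving the multipliers to these successors and using convexity of $h$ gives
$$Q(x_{t+1})\le Q(x_t)-h(x_t,u_t). \tag{4}$$
Summing over time yields
$$J^*(x)\le J(x)\le Q(x). \tag{5}$$

**Remark 1.** Assumption 2 of [1] also asks that $h(0,u)=0$ for all $u$. This is not needed for (4)–(5). As in the CLQR example of [1], our cost penalizes the input.

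**Remark 2.** The local policy of [1] restricts (2) to nearby samples and need not satisfy (4). We make no claim about it.

## III. Proposed Construction

This section defines the control problem and solves it. We then choose a target $Q$-function and build trajectories that realize it.

### A. Control Problem

Fix $\Gamma\ge1$ and an integer $m\ge6$, and let
$$n=2m+1,\qquad r=64\,\Gamma m^2n,\qquad \Theta=5\,\Gamma m^2r,\qquad q=256\,m\Theta .$$
In particular, $q\le2560\,\Gamma^2n^6$. The constants are not optimized. With the input written as $u=[a,b]^\top$, the CLQR problem is
$$\begin{aligned}
&Ae_i=e_{i+1}\ \ (i<n),\qquad Ae_n=0,\qquad B=[e_{m+1},\,e_n],\\
&\mathcal X=[-1/q,\,m]^n,\qquad \mathcal U=[-m,m]\times[-1,1],\\
&h(x,u)=\sum_{i=1}^{2m}x(i)^2+q\,x(n)^2+r\,a^2+b^2 .
\end{aligned} \tag{6}$$

The system can be pictured as a conveyor on which $x(i)$ is the load at position $i$. An expensive actuator $a$ changes the load leaving position $m$. A cheap actuator $b$ changes the load leaving position $2m$, but by at most one unit. Any load that reaches position $n$ is heavily penalized.

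We use the simplex and the set of *test states*
$$\mathcal P=\Big\{x\ge0:\sum_ix(i)\le m\Big\},\qquad \mathcal W=\{0,1\}^m\times\{0\}^{m+1}.$$
Note that $\mathcal W\subset\mathcal P\subset\mathcal X$.

### B. Optimal Policy

The problem separates over the loads. For $\xi\in\mathbb R$, define
$$\begin{aligned}
V_n(\xi)&=q\xi^2,\\
V_{2m}(\xi)&=\xi^2+g(\xi),\qquad g(\xi)=\min_{|b|\le1}\big[b^2+q(\xi+b)^2\big],\\
V_m(\xi)&=\xi^2+\min_{a\in\mathbb R}\big[ra^2+V_{m+1}(\xi+a)\big],
\end{aligned}$$
and $V_i(\xi)=\xi^2+V_{i+1}(\xi)$ for all other $i$. Let $\alpha(\xi)$ and $\beta(\xi)$ be the unique minimizing values of $a$ and $b$, and set
$$V(x)=\sum_iV_i(x(i)),\qquad \kappa(x)=\big[\alpha(x(m)),\,\beta(x(2m))\big]^\top .$$
By construction,
$$V(x)\le h(x,u)+V(Ax+Bu)\quad\text{for all }x\in\mathbb R^n,\ |b|\le1, \tag{7}$$
with equality for $u=\kappa(x)$.

Let $c_{2m}=1+1/q$. For $|\xi|\le c_{2m}$ we have $\beta(\xi)=-\xi/c_{2m}$ and $g(\xi)=\xi^2/c_{2m}$. Otherwise, $\beta(\xi)=-\operatorname{sign}\xi$ and $g(\xi)=1+q(|\xi|-1)^2$. Hence $V_{m+1}(\xi)=m\xi^2+g(\xi)$ is convex and continuously differentiable, and $\zeta=\xi+\alpha(\xi)$ solves
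$$\xi=\zeta+V_{m+1}'(\zeta)/(2r).$$
The right-hand side is odd, strictly increasing and piecewise affine. Its only positive breakpoint is $\zeta=c_{2m}$, which corresponds to
$$\xi=c_m:=c_{2m}+(mc_{2m}+1)/r .$$
Therefore $\alpha$ is affine on $[0,c_m]$ and on $[c_m,\infty)$, and $\beta$ is affine on $[0,c_{2m}]$ and on $[c_{2m},\infty)$. Both thresholds lie in $(1,2)$.

Moreover, $\xi+\alpha(\xi)$ and $\xi+\beta(\xi)$ lie between $0$ and $\xi$. Thus $\kappa$ satisfies the input constraints on $\mathcal X$, leaves $\mathcal X$ and $\mathcal P$ invariant, and reaches the origin within $n$ steps. Every trajectory of finite cost converges to the origin, so by (7) its cost is at least $V(x_0)$. We conclude that $J^*=V$ on $\mathcal X$, that $\kappa$ is the optimal policy, and that every sample satisfies $J^l\ge V(x^l)$.

We will need three estimates:
$$V(x)\ge q\sum_{i=m+1}^{2m}\big(|x(i)|-1\big)_+^2, \tag{8}$$
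$$V(x)\le 2r\sum_{i\le m}x(i)^2+2q\sum_{i>m}x(i)^2, \tag{9}$$
$$V(w)\le mn\quad\text{for all }w\in[0,1]^m\times\{0\}^{m+1}. \tag{10}$$
The first follows from $g(\xi)\ge q(|\xi|-1)_+^2$. For the second, choose $a=-\xi$ and $b=0$ in the minimizations and use $m\le r\le q$. For the third, choose $a=0$ and $b=-\xi$, so that each load costs at most $2m+1$.

### C. Target Q-function

Let $c_n=1$ and $I=\{m,2m,n\}$. The three hyperplanes $x(i)=c_i$, $i\in I$, divide $\mathcal P$ into eight closed *cells*, and $\kappa$ is affine on each of them. With $\omega_i=q\,(m+3(n-i))$, define $\phi(x)=\sum_i\phi_i(x(i))$, where
$$\phi_i(\xi)=\begin{cases}\omega_i\xi, & i\notin I,\\ \omega_i\xi+(\xi-c_i)_+, & i\in\{m,2m\},\\ q\xi+qm(\xi-1)_+, & i=n.\end{cases}$$
The function $\phi$ is convex, and it is affine on each cell. We claim that, for all $x\in\mathcal P$,
$$\phi(x)\ge h(x,\kappa(x))+\phi(Ax+B\kappa(x))+(q+1)\sum_{i<n}x(i). \tag{11}$$

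To verify this, consider each load $\xi\in[0,m]$ separately. The function $\phi_n$ is the piecewise affine interpolant of $q\xi^2$ at $0$, $1$ and $m$. Hence $q\xi^2\le\phi_n(\xi)\le\omega_n\xi$, and the first inequality settles the load at position $n$.

A load at position $i<n$, together with any input acting on it, contributes at most $(1+r)\xi^2\le q\xi$ to the stage cost. It moves to position $i+1$ with a size in $[0,\xi]$, and there it contributes at most $(\omega_{i+1}+1)\xi$ to $\phi$. Since $\phi_i(\xi)\ge(\omega_{i+1}+3q)\xi$, the surplus is at least $(2q-1)\xi\ge(q+1)\xi$. Summing over the loads proves (11).

### D. Data Set

Let $\mathcal Z$ be the set of vertices of the cells. Call a component $x(i)$ *pinned* if it equals $0$, or if $i\in I$ and it equals $c_i$. A vertex has $n$ linearly independent active constraints. So either all its components are pinned, or $n-1$ of them are pinned and the components sum to $m$. It follows that
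$$|\mathcal Z|\le8(n+1).$$
Since $m-c_m-c_{2m}-c_n>1$, it also follows that every nonzero component of a vertex is at least $1$.

The data set $\mathcal D_0$ contains one trajectory from each $z\in\mathcal Z$. The vertices on the last coordinate axis are $0$, $e_n$ and $me_n$. From these we store the optimal trajectory, which has zero input and cost $qz(n)^2=\phi(z)$.

From any other vertex $z$, we first apply $\kappa$ for $n$ steps. Since $\sum_{i<n}z(i)\ge1$, inequality (11) gives
$$\phi(z)-\sum_{t=0}^{k-1}h(x_t,u_t)\ge\phi(x_k)+q+1,\qquad k=1,\dots,n. \tag{12}$$
At time $n$ the state is the origin, and (12) allows us to write
$$\phi(z)-J^*(z)=(q+1)(p+\tau^2)$$
with an integer $p\ge1$ and $\tau\in[0,1)$. We now waste exactly this cost. Keeping $a=0$, we apply $b=\tau$ once, $b=1$ for $p$ steps and $b=0$ once, and then store the terminal sample. Each of these inputs costs $b^2$ immediately and $qb^2$ one step later. The total cost of the trajectory is therefore $\phi(z)$. All its states lie in $\mathcal P$, and Assumption 1 holds.

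Finally, let $\mathcal T$ be the optimal trajectory from $me_1$. It has $n+1$ samples.

## IV. Properties

We first prove that $\mathcal D_0$ yields the optimal policy. We then prove a counting bound and derive the three lower bounds from it. Throughout this section, data sets satisfy Assumption 1.

**Proposition 1.** *(Optimality)* Consider problem (6) and the data set $\mathcal D_0$. This data set has at most $8(n+1)$ trajectories and $16n^3$ samples, and $\mathcal{CS}=\mathcal P$. On $\mathcal P$ we have $Q=\phi$, and the policy (2)–(3) equals $\kappa$. In particular, $J=J^*$ on $\mathcal P$.

*Proof:* The stored states lie in $\mathcal P$ and include $\mathcal Z$, so $\mathcal{CS}=\mathcal P$. For every vertex, $\phi(z)\le m(\omega_1+1)\le8qm^2$, and hence $p\le8m^2$. A trajectory thus has at most $n+8m^2+3=2n^2-3n+5$ samples. Multiplying by $8(n+1)$ gives at most $16n^3$.

Next we show that every sample satisfies
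$$J^l\ge\phi(x^l),\quad\text{with equality only if }u^l=\kappa(x^l). \tag{13}$$
There are four cases.

- Initial samples have $J^l=\phi(x^l)$ and input $\kappa(x^l)$.
- The samples at times $1,\dots,n$ of a wasteful trajectory satisfy the strict inequality, by (12).
- Later samples with $b=1$ have state $\tau e_n$ or $e_n$, and $J^l\ge q+1>q\ge\phi(x^l)$.
- The remaining samples are $(e_n,0,q)$ and $(0,0,0)$. Equality holds for both, and $\kappa(e_n)=\kappa(0)=0$.

Let $\lambda$ be feasible for (2) at $x\in\mathcal P$. By (13) and convexity,
$$\sum_l\lambda_lJ^l\ \ge\ \sum_l\lambda_l\phi(x^l)\ \ge\ \phi(x). \tag{14}$$
The value $\phi(x)$ is attained by combining the initial samples at the vertices of a cell containing $x$. Thus $Q=\phi$, and every optimizer makes both inequalities in (14) tight.

Tightness of the first gives $u^l=\kappa(x^l)$ whenever $\lambda_l>0$. Tightness of the second forces equality in Jensen's inequality for each function $(x(i)-c_i)_+$, $i\in I$. Hence no two samples with positive weight lie strictly on opposite sides of a threshold, and all of them belong to one cell. Since $\kappa$ is affine on that cell, $\sum_l\lambda_lu^l=\kappa(x)$. ∎

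Proposition 1 implies that $\mathcal T$ is a closed-loop trajectory of the policy built from $\mathcal D_0$.

For an arbitrary data set, call a test state $w$ *covered* if some trajectory from $w$ has cost at most $\Gamma J^*(w)$ and its state $x_m$ at time $m$ satisfies $Q(x_m)\le\Theta$. By (4),
$$Q(w)\le\Theta\ \text{ and }\ J(w)\le\Gamma J^*(w)\quad\Longrightarrow\quad w\text{ is covered.} \tag{15}$$

**Proposition 2.** *(Counting)* Consider problem (6). A data set with $N$ samples and $M$ trajectories covers at most $\min\{N,qM\}$ test states.

*Proof:* Let $y(x)=[x(m+1),\dots,x(2m)]^\top$ and $y^l=y(x^l)$. Fix a covered test state $w$ and a trajectory as in the definition. Let $\bar w\in\{0,1\}^m$ collect the first $m$ components of $w$.

The load starting at position $i\le m$ receives the input $a_{m-i}$ and is at position $m+i$ at time $m$. By (10), $r\sum_{t<m}a_t^2\le\Gamma mn$. The Cauchy–Schwarz inequality gives
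$$\|y(x_m)-\bar w\|_1=\sum_{t<m}|a_t|\le\sqrt{\Gamma m^2n/r}=\tfrac18. \tag{16}$$

Let $\lambda$ be an optimizer of (2) at $x_m$, and define $d(y)=\sum_i(|y(i)|-1)_+$. By Cauchy–Schwarz and (8), $d(y^l)^2\le mJ^l/q$. Since $\sum_l\lambda_lJ^l\le\Theta$, Jensen's inequality gives
$$\sum_l\lambda_l\,d(y^l)\le\sqrt{m\Theta/q}=\tfrac1{16}. \tag{17}$$

Now consider the affine function
$$\ell(y)=\sum_{i:\,\bar w(i)=1}(1-y(i))+\sum_{i:\,\bar w(i)=0}y(i).$$
We have $|\xi-1|=(1-\xi)+2(\xi-1)_+$, and $|\xi|\le\xi+2/q$ for $\xi\ge-1/q$. Every sample therefore satisfies
$$\|y^l-\bar w\|_1\le\ell(y^l)+2d(y^l)+2m/q .$$
By (16), $\sum_l\lambda_l\ell(y^l)=\ell(y(x_m))\le1/8$. Together with (17) and $2m/q\le1/16$, this yields
$$\sum_l\lambda_l\Big(\|y^l-\bar w\|_1+\frac{J^l}{8\Theta}\Big)\le\frac18+\frac18+\frac1{16}+\frac18<\frac12 .$$
Hence some sample satisfies $\|y^l-\bar w\|_1<1/2$ and $J^l<4\Theta$. We call it a witness for $w$.

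Distinct binary vectors are at distance at least $1$, so distinct test states have distinct witnesses. This proves the bound $N$.

A witness for $w\ne0$ has a component larger than $1/2$, and so its stage cost exceeds $1/4$. In a stored trajectory, the cost-to-go of the earliest such witness includes the stage costs of all of them and is less than $4\Theta$. Each trajectory thus contains fewer than $16\Theta$ such witnesses. Including $w=0$, at most $1+16\Theta M\le qM$ test states are covered. ∎

**Proposition 3.** *(Degradation)* Consider problem (6) and any data set that contains $\mathcal T$. Then the policy (2)–(3) is $\Gamma$-optimal at no more than $\min\{N,qM\}$ of the $2^m$ test states.

*Proof:* The trajectory $\mathcal T$ visits $me_1,\dots,me_m$. By (9), the stored costs at these states are at most $2rm^2\le\Theta$. The origin is stored with cost zero. Every $w\in[0,1]^m\times\{0\}^{m+1}$ is a convex combination of these states, with weight $w(i)/m$ on $me_i$ and the remaining weight on the origin. Therefore $Q(w)\le\Theta$, whatever else is stored. The claim follows from (15) and Proposition 2. ∎

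Propositions 1 and 3 give the main result. The policy built from $\mathcal D_0$ is optimal. After storing its own trajectory $\mathcal T$, its cost exceeds $\Gamma$ times the optimum at all but $16n^3+n+1$ or fewer test states. Each further sample raises this bound by only one. Since $q$ is polynomial in $n$ and $\Gamma$, a repair for fixed $\Gamma$ also needs exponentially many trajectories, however long they are.

**Proposition 4.** *(Near-optimal data)* Consider problem (6) and any data set in which every sample satisfies $J^l\le\Gamma J^*(x^l)$. Then the policy (2)–(3) is $\Gamma$-optimal at no more than $\min\{N,qM\}$ test states. In particular, this holds if all stored trajectories are optimal, wherever in $\mathcal X$ they start.

*Proof:* The policy is not $\Gamma$-optimal outside $\mathcal{CS}$, so let $w\in\mathcal W\cap\mathcal{CS}$, and let $\lambda$ be feasible for (2) at $w$. Every $\xi\in[-1/q,m]$ satisfies $\xi^2\le(m-1/q)\xi+m/q$. Averaging gives
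$$\sum_l\lambda_l\,x^l(i)^2\le m\,w(i)+m/q .$$
The right-hand side is at most $2m$ for $i\le m$, and equals $m/q$ for $i>m$. By (9),
$$Q(w)\le\Gamma\sum_l\lambda_lV(x^l)\le\Gamma\big(4m^2r+2m(m+1)\big)\le\Theta .$$
We conclude by (15) and Proposition 2. ∎

**Proposition 5.** *(Cost bound)* Consider problem (6) and any data set. At most $\min\{N,qM\}$ test states satisfy both $J(w)\le\Gamma J^*(w)$ and $Q(w)\le\Gamma J(w)$.

*Proof:* By (10), such a state has $Q(w)\le\Gamma^2mn\le\Theta$. Apply (15) and Proposition 2. ∎

The sample bounds in Propositions 3–5 are tight up to a factor of order $n$. Storing the optimal trajectories from $K$ test states takes at most $(n+1)K$ samples. By (5), it gives $J=Q=J^*$ at those states.

**Remark 3.** The lower bounds use the policy only through the inequality $Q(x_{t+1})\le Q(x_t)$. They hold for every controller on $\mathcal{CS}$ with this property, including the model-based controller that minimizes $h(x,u)+Q(Ax+Bu)$. They do not reflect a lack of information in the data: removing $\mathcal T$ from $\mathcal D_0\cup\{\mathcal T\}$ restores the optimal policy.

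**Remark 4.** The degradation requires a nonlinear optimal policy. Suppose that the optimal input $\kappa(x)$ is unique, that every optimizer of (2) produces it on $\mathcal{CS}$, and that optimal trajectories are added. A sample with positive weight in an optimizer of the new program has $J^l=Q(x^l)$, since otherwise replacing it would lower the cost. If the sample is old, it was then an optimizer of the old program at $x^l$, so $u^l=\kappa(x^l)$. New samples satisfy this as well. If $\kappa$ is linear on the enlarged safe set, the policy therefore remains optimal.

## V. Examples

The first example shows the degradation in a form that can be checked by hand. The second evaluates the bounds of Section IV.

### A. Example I: Two States

Let $x_{t+1}=[0,\;x_t(1)+u_t]^\top$, with $|u_t|\le1$ and $h(x,u)=x(1)^2+q\,x(2)^2$. Here $q>2$ is arbitrary. We store two trajectories, with the inputs shown above the arrows:
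$$(1,0)\xrightarrow{-1}(0,0)\xrightarrow{1}(0,1)\xrightarrow{0}(0,0),$$
$$(2,0)\xrightarrow{-1}(0,1)\xrightarrow{1}(0,1)\xrightarrow{0}(0,0).$$
Their costs are $1+q$ and $4+2q$. The first is less than half the second, so at $(\xi,0)$ with $0\le\xi\le2$ the policy applies $u=-\min\{\xi,1\}$. It applies zero afterwards, and is thus optimal from all these states.

Now store the closed-loop trajectory from $(2,0)$, whose cost is $4+q$. At $(1,0)$, the linear program prefers to average its first sample with the origin, and the input becomes $-1/2$. The bound $Q$ decreases from $1+q$ to $2+q/2$, while the realized cost increases from $1$ to $1+q/4$. In problem (6), one trajectory causes such a loss at exponentially many states, and each of them needs its own repair.

### B. Example II: A Long Conveyor

Take $m=50$, so that $n=101$ and there are about $1.1\cdot10^{15}$ test states. The data set $\mathcal D_0$ has at most $816$ trajectories and fewer than $1.65\cdot10^7$ samples. Table I lists consequences of Propositions 1, 3 and 4. They hold for every $\Gamma$, with the corresponding weights in (6).

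**Table I.** Fraction of test states at which the policy is $\Gamma$-optimal.

| Data set | Fraction |
|---|---|
| $\mathcal D_0$ | $1$ |
| $\mathcal D_0$ and $\mathcal T$ | $<1.5\cdot10^{-8}$ |
| $\mathcal D_0$, $\mathcal T$ and any $10^{12}$ further samples | $<10^{-3}$ |
| Optimal trajectories only, with $10^{12}$ samples | $<10^{-3}$ |

## VI. Conclusions

We constructed a family of CLQR problems that limits how far the performance guarantees of [1] can be strengthened. On this family, polynomially many samples from wasteful trajectories give the optimal policy, while exponentially many samples from optimal trajectories are needed to come within a prescribed factor of it. Storing one closed-loop trajectory of the optimal policy removes this advantage for as long as the trajectory is kept. Thus neither the optimality of a new trajectory nor a decrease of $Q$ guarantees that storing it preserves performance.

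## VII. Appendix

The proof of Proposition 2 uses binary initial states and a lower state bound $-1/q$ that is close to the origin. Here we show that the degradation needs neither, at the price of a smaller exponent. We do not extend Proposition 4 to this setting.

Replace $\mathcal X$ by $\mathbb R^n$ in (6). Inequality (7) still gives $J^l\ge V(x^l)$ for every sample, and $J^*=V$ on $\mathcal P$. Proposition 1 is therefore unchanged.

**Proposition 6.** *(Degradation without state constraints)* Consider problem (6) with $\mathcal X=\mathbb R^n$. Let a data set with $N$ samples satisfy Assumption 1 and contain $\mathcal T$. If $w$ is uniformly distributed on $[0,1]^m\times\{0\}^{m+1}$, then $J(w)>\Gamma J^*(w)$ outside an event of probability at most $Ne^{-(m-2)/128}$.

*Proof:* Suppose that $J(w)\le\Gamma J^*(w)$. The proof of Proposition 3 gives $Q(w)\le\Theta$, so $Q(x_m)\le\Theta$ by (4). Estimates (16) and (17) then hold, since their proofs use neither the state constraints nor that $w$ is binary.

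Let $\hat y^l$ be the componentwise projection of $y^l$ onto $[-1,1]^m$. Since $\|y^l-\hat y^l\|_1=d(y^l)$, we obtain
$$\Big\|\bar w-\sum_l\lambda_l\hat y^l\Big\|_1\le\frac18+\frac1{16}<\frac14 .$$
Put $\sigma_i=\operatorname{sign}(w(i)-1/2)$ and
$$S_l=\sum_{i=1}^m\sigma_i\big(w(i)-\hat y^l(i)\big).$$
Then $\sum_l\lambda_lS_l\le1/4$, so $S_l\le1/4$ for at least one sample.

For a fixed sample, the terms of $S_l$ are independent and lie in $[-2,2]$. Each has mean $1/4$, because $\mathbb E[\sigma_i]=0$ and $\mathbb E[\sigma_iw(i)]=1/4$. Hoeffding's inequality [15] states that a sum of $m$ independent variables, each taking values in an interval of length $L$, falls at least $s$ below its mean with probability at most $\exp(-2s^2/(mL^2))$. With $L=4$ and $s=(m-1)/4$, this gives
$$\Pr\big(S_l\le\tfrac14\big)\le\exp\Big(-\frac{(m-1)^2}{128\,m}\Big)\le e^{-(m-2)/128}.$$
A union bound over the $N$ samples completes the proof. ∎
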